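# A Multilevel Local Sinkhorn Framework for Estimating the Averaged Sinkhorn Divergence of Bounded Lipschitz Random Fields at the Optimal Rate in the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia and Shen compare two random fields by averaging Sinkhorn divergences over neighborhoods of $N$ observed inputs in $\mathbb R^n$. Apart from the regularization bias, their generalization bound for nearly uniform inputs decays like $N^{-1/(n+2)}$, with a constant exponential in the inverse regularization $1/\varepsilon$. We construct a multilevel, bias-corrected local loss that improves both the rate and the constant. We assume that the fields take values in the unit ball of a fixed $\mathbb R^d$ and have uniformly Lipschitz realizations, that the inputs follow an arbitrary unknown law on the unit cube, and that $0<\varepsilon\le2$. The new loss then estimates the input-averaged Sinkhorn divergence with error of order $N^{-1/2}+(N\log N)^{-2/n}$, with a constant polynomial in $1/\varepsilon$. For each fixed $\varepsilon$, no estimator has a better worst-case rate. When $n\ge5$ and $\varepsilon$ is at least a small negative power of $N$, the minimax error is $\varepsilon^{-1}(N\log N)^{-2/n}$ up to constants. After adding the usual regularization bias, the upper bound also holds for the averaged squared $W_2$ distance.

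**Highlights**

- For bounded Lipschitz fields and fixed regularization, a corrected local Sinkhorn loss estimates the averaged Sinkhorn divergence at the rate $N^{-1/2}$ for up to four input variables.
- In fixed output dimension, the constant is polynomial in $1/\varepsilon$, without any density assumption.
- For fixed regularization and arbitrary input laws, a lower bound matches the rate in every input dimension, including its logarithm.

## 1. Introduction

A random field is often observed only once at each of many scattered inputs. Its conditional laws must then be compared with those of a model by pooling nearby observations. Xia and Shen [1] pool within balls of radius $\delta$ and average the resulting Sinkhorn divergences [2, 3]. Suppose that inputs lie in $\mathbb R^n$, outputs lie in the unit ball of $\mathbb R^d$, and each neighborhood holds about $N\delta^n$ samples. Their Theorem 2.2 bounds the distance from this loss to the averaged squared $W_2$ distance by a multiple of

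$$\varepsilon\log(4/\varepsilon)+\frac{e^{5/\varepsilon}\,(1+\varepsilon^{-\lfloor d/2\rfloor})}{\sqrt{N\delta^n}}+\delta. \tag{1.1}$$

The best radius makes the last two terms of order $N^{-1/(n+2)}$. A remark in their Appendix B leaves open a direct bound on the distance to the averaged Sinkhorn divergence, which is the population version of the loss.

Sharper results are known for a single pair of measures [4, 5, 6]. For $d>4$ and $m$ samples, Leung, Okada and Wong [7] show that the minimax error for the entropic cost is $\min\{m^{-2/d},\varepsilon^{1-d/4}m^{-1/2}\}$ up to logarithms. Such results remove the exponential from (1.1), but leave the exponent $1/(n+2)$ unchanged. In the conditional setting, Lin, Gao, Blanchet and Glynn [8] estimate unregularized transport costs at the rate $N^{-1/(n+\max\{2,d\})}$ up to logarithms. This is also the rate for learning the conditional laws themselves [9, 10]. Agarwal and Luedtke [11] use second-order corrections for a Sinkhorn divergence in which covariates are integrated out before the divergence is taken.

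Our construction draws on several earlier ideas. Expanding a functional around a pilot estimate is classical [12, 13], and the exponent $2/n$ is familiar from variance estimation under irregular designs [14, 15]. Gaining a logarithm by polynomial approximation, and proving its optimality by moment matching, follows [16, 17]; see [18] for a related lower bound with discrete covariates. Telescoping over levels is the device of multilevel Monte Carlo [19]. Differentiability of entropic potentials in the marginals is known [20, 21], and the constants in [20] are exponential in $1/\varepsilon$. We avoid such constants by splitting the Sinkhorn divergence into pieces and giving each piece its own neighborhood size.

Under the boundedness and Lipschitz assumptions of [1], with inputs in a cube, we obtain three results.

- We replace the last two terms of (1.1) by a polynomial in $1/\varepsilon$ times $N^{-1/2}+(N\log N)^{-2/n}$, for a corrected local loss. The same quantity bounds its distance to the averaged Sinkhorn divergence.
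- For that target and arbitrary input laws, we prove that the dependence on $N$ is optimal. For $n\ge5$, the dependence on $\varepsilon$ is also optimal down to a small negative power of $N$.
- We show that a change of loss is needed. With full neighborhoods and $\varepsilon\le1/(2\log N)$, the original loss has worst-case error at least of order $N^{-1/(n+2)}$ for every radius.

Section 2 defines the loss and states the theorems. Section 3 works out three examples, and Section 4 concludes. The proofs of the theorems are in the appendices. Table 1 lists the main notation.

**Table 1.** Notation.

| Notation | Description |
|---|---|
| $n,\ d,\ N$ | Input dimension, output dimension and sample size. |
| $\nu$ | Law of the input. |
| $\theta_x=(\mu_x,\hat\mu_x)$ | Conditional laws of the two fields at $x$. |
| $\boldsymbol\delta_y,\ e_1$ | Point mass at $y$, and first coordinate vector. |
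| $C,\ c$ | Positive constants depending only on $n$, $d$ and the Lipschitz constant $L$. |
| $P$ | A quantity $C\varepsilon^{-b}$ with $b$ depending only on $d$. Like $C$ and $c$, it may change between occurrences. |

## 2. A multilevel local Sinkhorn divergence method for comparing random fields

Let $f(x,\omega)$ and $\hat f(x,\hat\omega)$ be $\mathbb R^d$-valued random fields on $\mathcal D=[0,1]^n$, with laws $\mu_x$ and $\hat\mu_x$ at $x$. The entropic cost and the Sinkhorn divergence are

$$W_\varepsilon^2(\mu,\hat\mu)=\min_{\pi\in\Pi(\mu,\hat\mu)}\int\|y-z\|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\hat\mu),$$

$$S_\varepsilon(\mu,\hat\mu)=W_\varepsilon^2(\mu,\hat\mu)-\tfrac12W_\varepsilon^2(\mu,\mu)-\tfrac12W_\varepsilon^2(\hat\mu,\hat\mu),$$

where $\Pi(\mu,\hat\mu)$ is the set of couplings.

**Assumption 2.1.**

1. $\|f\|\le1$ and $\|\hat f\|\le1$.
2. Every realization of $f$ and of $\hat f$ is $L$-Lipschitz in $x$, for a given $L>0$.
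3. We observe $x_i$, $y_i=f(x_i,\omega_i)$ and $\hat y_i=\hat f(x_i,\hat\omega_i)$ for $i\le N$. The triples $(x_i,\omega_i,\hat\omega_i)$ are i.i.d., and $x_i\sim\nu$ is independent of $(\omega_i,\hat\omega_i)$.

These are the conditions of [1], with the outputs rescaled to have bound one. The law $\nu$ is arbitrary and unknown. Throughout, $0<\varepsilon\le2$, which contains the range treated in [1]. The targets are

$$\overline{\mathcal S}_\varepsilon=\int S_\varepsilon(\mu_x,\hat\mu_x)\,\nu(dx),\qquad\overline{\mathcal W}_2=\int W_2^2(\mu_x,\hat\mu_x)\,\nu(dx).$$

The loss of [1], with full neighborhoods, is

$$\overline{\mathcal S}^{\,\mathrm e}_{\varepsilon,\delta}=\frac1N\sum_{i=1}^NS_\varepsilon(\mu^{\mathrm e}_{x_i,\delta},\hat\mu^{\mathrm e}_{x_i,\delta}),$$

where the two empirical measures use all samples with $\|x_l-x_i\|<\delta$.

**Splitting the divergence.** Partition $\mathcal Y=[-1,1]^d$ into $K\le C\varepsilon^{-d}$ cubes $U_a$ with side $r=2/\lceil2/\varepsilon\rceil\in[\varepsilon/2,\varepsilon]$ and centers $c_a$. Let $\Theta$ be the set of pairs of probability measures on $\mathcal Y$. Let $\upsilon\in\Theta$ have both components uniform on the centers. For $\theta=(\mu,\hat\mu)$, put

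$$F(\theta)=S_\varepsilon(\mu,\hat\mu),\qquad F_t(\theta)=F\big((1-t)\theta+t\upsilon\big).$$

If $n<4$, pad the inputs with zeros and carry out the construction with $n=4$. Set

$$(\lambda_0,\ell_0)=\begin{cases}(1/2,\ 1),&n=4,\\ (N^{-\gamma}/2,\ 1+\gamma\log N),&n\ge5,\end{cases}\qquad\gamma=\frac1{20n}.$$

Let $\lambda_i=2^{-i}\lambda_0$ and $i_*=\lceil2C_0/\varepsilon\rceil$, where $C_0=C_0(d)$ comes from Lemma A.4. Then

$$F=F_{\lambda_0}+\sum_{i=0}^{i_*-1}(F_{\lambda_{i+1}}-F_{\lambda_i})+(F-F_{\lambda_{i_*}}).\tag{2.1}$$

The increment at level $\lambda$ can be expanded only when the sampling error is below $\lambda$, so it needs a large neighborhood. In return, its variation with the input carries a factor $\lambda$, which pays for the larger neighborhood.

**Estimating one piece.** Let $N_0=\lfloor N/13\rfloor$. Take from the data a pilot batch of size $N_0$ and six further batches with independent Poisson$(N_0)$ sizes. Write $Z_i=(\boldsymbol\delta_{y_i},\boldsymbol\delta_{\hat y_i})$.

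Bisect $\mathcal D$ repeatedly, cycling through the coordinates. Level $j$ has $2^j$ cells, and the children of a cell $J$ are $J^-$ and $J^+$. The function $R_\ell$ used below estimates the reciprocal of a Poisson mean from two counts. It is given explicitly in Lemma B.1. The derivatives are justified in Appendix A.

**Algorithm 1.** The estimate $\mathsf A(G,\lambda,\ell)$ of $\int G(\theta_x)\,\nu(dx)$, for $0<\lambda\le1$ and $\ell\ge1$.

1. If $\lambda^2N_0<1$, return $0$. Otherwise set
$$H=(\lambda^2N_0)^{-1/(n+2)},\quad k=\lceil N_0H^n\rceil,\quad j_0=\lceil\log_2H^{-n}\rceil,\quad j_1=\lceil\log_2(\ell\lambda^2N_0)\rceil.$$
2. For each cell $I$ of level $j_0$, find the $k$ pilot inputs nearest to its center, breaking ties by index. Let $\tilde\theta_I$ be the average of their $Z_i$, and let $Q_I=D^2G(\tilde\theta_I)$.
3. Let $\rho_I$ be $L$ times the diameter of the union of $I$ and these inputs. Call $I$ *active* if $\rho_I\le r$.
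4. From batch 1, compute
$$T_0=\frac1{N_0}\sum_{I\text{ active}}\sum_{x_i\in I}\Big(G(\tilde\theta_I)+DG(\tilde\theta_I)[Z_i-\tilde\theta_I]\Big),$$
$$\Xi_I=\sum_{x_i\in I}(Z_i-\tilde\theta_I),\qquad V_J=\sum_{x_i\in J^-}\sum_{x_l\in J^+}(Z_i-Z_l).$$
Compute copies $\Xi_I'$ and $V_J'$ from batch 2.
5. Let $R_J$ be $R_\ell$ applied to the counts of $J$ in batches 3 and 4. Define $R_J'$ likewise from batches 5 and 6.
6. Return
$$T_0+\frac1{2N_0}\sum_{I\text{ active}}\Big(R_IQ_I[\Xi_I,\Xi_I']+\sum_{\substack{J\subseteq I\\ j_0\le\operatorname{level}(J)<j_1}}R_JR'_{J^-}R'_{J^+}\,Q_I[V_J,V_J']\Big).$$

The *multilevel local Sinkhorn loss* is

$$\widehat{\mathcal S}_\varepsilon=\mathsf A(F_{\lambda_0},1,\ell_0)+\sum_{i=0}^{i_*-1}\mathsf A(F_{\lambda_{i+1}}-F_{\lambda_i},\lambda_i,1)+\mathsf A(F-F_{\lambda_{i_*}},1,1).\tag{2.2}$$

We set it to zero if the batches require more than $N$ samples. Every transport problem in (2.2) is between finitely supported measures.

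**Theorem 2.1 (Generalization bound for the multilevel local Sinkhorn loss).** There is $b_d\ge1$, depending only on $d$, such that under Assumption 2.1, for all $N\ge13$ and $0<\varepsilon\le2$,

$$\mathbb E\big|\widehat{\mathcal S}_\varepsilon-\overline{\mathcal S}_\varepsilon\big|\le C\begin{cases}\varepsilon^{-b_d}N^{-1/2},&n\le4,\\[1mm] \varepsilon^{-1}(N\log N)^{-2/n}+\varepsilon^{-b_d}N^{-2.01/n},&n\ge5.\end{cases}\tag{2.3}$$

The same bound, with $C\varepsilon\log(4/\varepsilon)$ added, holds for $\mathbb E|\widehat{\mathcal S}_\varepsilon-\overline{\mathcal W}_2|$.

Appendix B proves this theorem from the derivative bounds of Appendix A. To state the converse, define

$$\mathcal R_N(\varepsilon)=\inf_{\widehat T}\ \sup\ \mathbb E\big|\widehat T-\overline{\mathcal S}_\varepsilon\big|.$$

The infimum runs over all estimators, possibly randomized. The supremum runs over all fields and input laws satisfying Assumption 2.1.

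**Theorem 2.2 (Minimax lower bound).** Let $n,d\ge1$ and $N\ge C$. For $(N\log N)^{-1/n}\le\varepsilon\le2$,

$$\mathcal R_N(\varepsilon)\ge c\big(N^{-1/2}+\varepsilon^{-1}(N\log N)^{-2/n}\big).$$

The proof is in Appendix C. For every fixed $\varepsilon$, the two theorems give

$$\mathcal R_N(\varepsilon)\asymp N^{-1/2}+(N\log N)^{-2/n}\qquad(N\to\infty).$$

For $n\ge5$ and large $N$ they also give, with constants independent of $\varepsilon$,

$$\mathcal R_N(\varepsilon)\asymp\varepsilon^{-1}(N\log N)^{-2/n},\qquad N^{-1/(200\,n\,b_d)}\le\varepsilon\le2.$$

For instance, with two spatial inputs the rate $N^{-1/4}$ of (1.1) becomes $N^{-1/2}$. With ten inputs, $N^{-1/12}$ becomes $(N\log N)^{-1/5}$. A better analysis of the original loss could not give (2.3).

**Proposition 2.3 (Limit of a single radius).** Let $N\ge C$ and $\varepsilon\le1/(2\log N)$. For every $\delta>0$, some model satisfying Assumption 2.1 has

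$$\mathbb E\big|\overline{\mathcal S}^{\,\mathrm e}_{\varepsilon,\delta}-\overline{\mathcal S}_\varepsilon\big|\ge cN^{-1/(n+2)}.$$

## 3. Analytical examples

The first two examples prove Proposition 2.3. The third explains the factor $1/\varepsilon$ in Theorem 2.2.

**Example 1 (Separated modes).** Let $\mu$ and $\hat\mu$ be supported on $\{0,e_1\}$, with masses $p$ and $q$ at $e_1$. Let $\mathsf h$ denote binary entropy. A coupling with off-diagonal mass $t$ has $t\ge|p-q|$. By Fano's inequality, its mutual information is at least $\frac12(\mathsf h(p)+\mathsf h(q))-\mathsf h(t)$. The diagonal coupling gives $W_\varepsilon^2(\mu,\mu)\le\varepsilon\mathsf h(p)$, and likewise for $\hat\mu$. Hence

$$S_\varepsilon(\mu,\hat\mu)\ge\frac{|p-q|}2+\min_{0\le t\le1}\Big(\frac t2-\varepsilon\mathsf h(t)\Big)\ge\frac{|p-q|}2-\varepsilon e^{-1/(2\varepsilon)}.\tag{3.1}$$

Take $\nu$ uniform, and let the two fields be independent fair coins on $\{0,e_1\}$ that do not depend on $x$. Then $\overline{\mathcal S}_\varepsilon=0$. Two empirical frequencies based on $m$ samples differ by at least $cm^{-1/2}$ in expectation. For $\varepsilon\le1/(2\log N)$, (3.1) and Jensen's inequality therefore give

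$$\mathbb E\,\overline{\mathcal S}^{\,\mathrm e}_{\varepsilon,\delta}\ge c(1+CN\delta^n)^{-1/2}-1/N.$$

This proves Proposition 2.3 for $\delta\le N^{-1/(n+2)}$.

The same example shows that Theorem 2.1 fails if one assumes only that $x\mapsto\mu_x$ is Lipschitz in $W_1$. Let $h=N^{-2/(n+4)}$ and $\mu_x(\{e_1\})=\frac12+\sum_j\sigma_jg_j(x)$. Here the $\sigma_j$ are random signs, and the $g_j$ are about $h^{-n}$ disjoint tent functions of width $h$ and height $ch$. The $\chi^2$ divergence of the resulting sample mixture from the fair-coin model is at most $\exp\big(8N^2\sum_j(\int g_j^2)^2\big)-1$, which is small for small $c$. By (3.1), every estimator then has worst-case error at least a multiple of $N^{-2/(n+4)}$ at $\varepsilon=1/(2\log N)$.

**Example 2 (Uneven neighborhoods).** Let $\delta\le1/2$, and let $\nu$ be uniform on $\{0,\frac23\delta e_1,\frac43\delta e_1\}$. Take $\hat f=0$. Let $f$ equal $\frac12e_1$ at the outer points and $(\frac12+\tau)e_1$ at the middle point, where $\tau=c\delta$.

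For a law $\mu$ on these two values,

$$S_\varepsilon(\mu,\boldsymbol\delta_0)=\int\|y\|^2d\mu-\tfrac12W_\varepsilon^2(\mu,\mu),\qquad0\le W_\varepsilon^2(\mu,\mu)\le\tau^2.$$

Thus the loss is $\frac14+\tau\phi+O(\tau^2)$, where $\phi$ is the average share of the middle point in a neighborhood. The law of $\phi$ does not depend on $\delta$, and $\phi\to\frac13(\frac12+\frac13+\frac12)=\frac49$ in probability. The target is $\frac14+\frac\tau3+O(\tau^2)$. For small $c$ and large $N$, the expected error is therefore at least $\tau/20$.

For $\delta>1/2$, let $\nu$ be uniform on $\{0,e_1/2\}$. Let $(f,\hat f)$ equal $(0,ce_1)$ at one point and $(ce_1,0)$ at the other. The target is $c^2$. Every neighborhood is the whole sample, and the two pooled laws are $O(N^{-1/2})$ apart in expected total variation. By (A.2) below, the expected absolute value of the loss is $O(N^{-1/2})$. This completes the proof of Proposition 2.3.

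**Example 3 (Curvature of order $1/\varepsilon$).** Let $\mu=(1-t)\boldsymbol\delta_0+t\boldsymbol\delta_{he_1}$ with $h\le1$, and let $\hat\mu=\frac12(\boldsymbol\delta_{-e_1}+\boldsymbol\delta_{e_1})$. Up to a constant, a potential on $\{\pm e_1\}$ has the form $-az_1$. With $B\sim\text{Bernoulli}(t)$, entropic duality gives

$$W_\varepsilon^2(\mu,\hat\mu)=1+h^2t-\varepsilon\min_{0\le a\le2h}\mathbb E\log\cosh\frac{2hB-a}{\varepsilon}=1+h^2t-\frac{2h^2}\varepsilon t(1-t)+O(h^4/\varepsilon^3).$$

Here we used $|\log\cosh u-u^2/2|\le u^4/12$. Inequality (A.7), with zero base cost, gives $W_\varepsilon^2(\mu,\mu)=2h^2t(1-t)+O(h^4/\varepsilon)$. Consequently

$$S_\varepsilon(\mu,\hat\mu)=s_0+\kappa t^2-\frac{2h^2}{\varepsilon}t+O(h^4/\varepsilon^3),\qquad\kappa=\Big(1+\frac2\varepsilon\Big)h^2,\tag{3.2}$$

where $s_0$ depends only on $\varepsilon$ and the implied constant is absolute.

## 4. Summary and conclusion

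We determined the minimax rate in $N$ for estimating the averaged Sinkhorn divergence between bounded Lipschitz random fields under an arbitrary input law on a cube. A multilevel local loss attains it with a constant polynomial in $1/\varepsilon$.

Several questions remain. We have not optimized $b_d$, and for $n\le4$ our bounds do not match in $\varepsilon$. We make no optimality claim for $\overline{\mathcal W}_2$ when $\varepsilon$ is tuned with $N$. As in [1], the bounds concern a fixed model $\hat f$. Bounds uniform over a class of networks, and a numerical study of (2.2), are left to future work.

## Appendix A. Derivative bounds for the Sinkhorn divergence

Write $tU_a$ for the closed cube concentric with $U_a$ and $t$ times as wide. Put $B_a=5U_a\cap\mathcal Y$. The cube $\mathcal Y'=[-7,7]^d$ contains every $7U_a$.

Let $s=d+1$, and let $\|\cdot\|_*$ be the Hilbert norm dual to $H^s(\mathbb R^d)$, extended to pairs by summing squares. Sobolev embedding gives $\|\boldsymbol\delta_y\|_*\le C$ and $\|\boldsymbol\delta_y-\boldsymbol\delta_z\|_*\le C\|y-z\|$.

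For a finite signed measure $\xi$ of mass zero on $\mathcal Y$, define the local norm

$$|\xi|_{\mu,\lambda}=\inf\Big\{\max_a\frac{\|\xi_a\|_*}{\mu(B_a)+\lambda}:\ \xi=\sum_a\xi_a,\ \ \xi_a(\mathcal Y)=0,\ \ \operatorname{supp}\xi_a\subseteq B_a\Big\},$$

where the $\xi_a$ are finite signed measures. A *direction* is a pair of such measures $\xi$. For pairs, $|\cdot|_{\theta,\lambda}$ and the $\infty$-Wasserstein distance $W_\infty$ mean the maximum over the two components.

**Lemma A.1.** Let $0<\lambda\le1$ and $\theta\in\Theta$.

(a) Every direction satisfies $\|\xi\|_*/P\le|\xi|_{\theta,\lambda}\le P\|\xi\|_*/\lambda$.

(b) If $\theta',\theta'',\bar\theta\in\Theta$ satisfy $W_\infty(\theta',\theta'')\le h\le r$ and $W_\infty(\theta',\bar\theta)\le r$, then

$$|\theta'-\theta''|_{\theta,\lambda}\le Ph\big(1+\|\theta-\bar\theta\|_*/\lambda\big).$$

*Proof.* We treat one component. The first inequality in (a) is the triangle inequality. For the second, take a smooth partition of unity $\eta_a$ on $\mathcal Y$, with $\eta_a$ supported in $3U_a$ and $\|\eta_a\|_{C^s}\le P$. Write

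$$\xi=\sum_a\big(\eta_a\xi-\xi(\eta_a)\boldsymbol\delta_{c_a}\big)+\sum_a\xi(\eta_a)(\boldsymbol\delta_{c_a}-\boldsymbol\delta_{c_1}).$$

Telescope each $\boldsymbol\delta_{c_a}-\boldsymbol\delta_{c_1}$ along a path of adjacent cubes. This gives at most $K+K^2$ admissible terms, each of norm at most $P\|\xi\|_*$.

For (b), couple $Y'\sim\mu'$ and $Y''\sim\mu''$ within distance $h$, and set $\xi_a=\mathbb E[(\boldsymbol\delta_{Y'}-\boldsymbol\delta_{Y''})\mathbf 1\{Y'\in U_a\}]$. Then $\|\xi_a\|_*\le Ch\mu'(U_a)$. Let $\chi_a$ be a smooth cutoff equal to one on $3U_a$ and supported in $5U_a$. The claim follows from

$$\mu'(U_a)\le\bar\mu(\chi_a)\le\mu(B_a)+P\|\mu-\bar\mu\|_*.\qquad\square$$

The next lemma adapts the level-cut argument used for electrical networks; see, for example, [22].

**Lemma A.2.** Let $\pi$ be a probability measure on $E\times E'$. Suppose that $E$ and $E'$ are each partitioned into $K$ sets $E_a$ and $E'_b$, carrying probability measures $\sigma_a$ and $\sigma'_b$. Suppose that $\pi_{ab}=\pi(E_a\times E_b')>0$, and that on each block the density of $\pi$ with respect to $\sigma_a\otimes\sigma'_b$ lies in $[\pi_{ab}/\Lambda,\Lambda\pi_{ab}]$.

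Let $\alpha,\beta,w$ be bounded, and let $\alpha(y)-\beta(z)-w(y,z)$ have zero conditional mean under $\pi$ given $y$ and given $z$. Then $|\alpha(y)-\beta(z)|\le8\Lambda^2K\|w\|_\infty$ almost everywhere.

*Proof.* By scaling it suffices to prove the bound $8\Lambda^2K$ when $|w|\le1$. Let $t$ be interior to the smallest interval containing the essential ranges of $\alpha$ and $\beta$. Let $\mathcal C$ be the set on which exactly one of $\alpha(y),\beta(z)$ exceeds $t$. Since $\pi$ is equivalent to the product of its marginals, $\pi(\mathcal C)>0$.

Testing against $\mathbf 1\{\alpha>t\}-\mathbf 1\{\beta>t\}$ gives $\int_{\mathcal C}|\alpha-\beta|\,d\pi\le\pi(\mathcal C)$. The same inequality holds on some block that meets $\mathcal C$ in positive measure. Under the product law on that block,

$$\mathbb E\big[|\alpha-\beta|\mathbf 1_{\mathcal C}\big]\le\Lambda^2\,\mathbb P(\mathcal C),\qquad\mathbb P(\mathcal C)>0.$$

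Fix a median of $\alpha$ under each $\sigma_a$ and of $\beta$ under each $\sigma'_b$. Let $\Gamma$ be the distance from $t$ to the nearer of the two medians of this block. If both lie below $t$, independence gives

$$\mathbb E\big[|\alpha-\beta|\mathbf 1_{\mathcal C}\big]\ge\tfrac\Gamma2\big(\mathbb P(\alpha>t)+\mathbb P(\beta>t)\big)\ge\tfrac\Gamma2\mathbb P(\mathcal C).$$

The case in which both lie above $t$ is symmetric. If they lie on opposite sides, the expectation is at least $2\Gamma/4$. In every case $\Gamma\le2\Lambda^2$. The interval is thus covered by $2K$ intervals of length $4\Lambda^2$. $\square$

We now recall the entropic potentials [20, Section 2]. For $(\mu,\hat\mu)\in\Theta$ there are smooth $\varphi,\psi$, unique up to $(\varphi+t,\psi-t)$, such that $p(y,z)=\exp\big((\varphi(y)+\psi(z)-\|y-z\|^2)/\varepsilon\big)$ satisfies

$$\int p(y,z)\,\hat\mu(dz)=1=\int p(y,z)\,\mu(dy)\qquad(y,z\in\mathcal Y').\tag{A.1}$$

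Moreover, $W_\varepsilon^2(\mu,\hat\mu)=\mu(\varphi)+\hat\mu(\psi)$.

By (A.1), the derivatives of $(\|y\|^2-\varphi(y))/\varepsilon$ are cumulants of $2z/\varepsilon$ under $p(y,z)\hat\mu(dz)$. Hence $\|\nabla\varphi\|,\|\nabla\psi\|\le C$. It follows that $p$ changes by at most a constant factor when either argument moves within one cube $7U_a$. It also follows that every derivative of $p$ of order at most $s$ in each variable is bounded by $Pp$.

The potentials extend smoothly, with values in $C(\mathcal Y')^2$, to signed measures of mass one that are close to $(\mu,\hat\mu)$ in total variation. To see this, apply the implicit function theorem to

$$\Big(\int p\,d\hat\mu-1+\varphi(0),\ \int p\,d\mu-1\Big)=0.$$

Integrating the two equations forces $\varphi(0)=0$, and the same holds for their linearization. The linearization is $\varepsilon^{-1}$ times the identity plus a compact operator. It is injective by the maximum principle for a positive Markov kernel, hence invertible. Thus $F$ is smooth. Stationarity of the dual functional gives

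$$DW_\varepsilon^2(\mu,\hat\mu)[(\xi,\zeta)]=\xi(\varphi)+\zeta(\psi).\tag{A.2}$$

In particular, $F$ is $C$-Lipschitz in total variation.

**Lemma A.3.** Let $0\le j\le3$, and let $\xi_1,\dots,\xi_j,\eta$ be directions. If both components of $\theta\in\Theta$ charge every $B_a$, then

$$\big|D^{j+1}F(\theta)[\xi_1,\dots,\xi_j,\eta]\big|\le P\|\eta\|_*\prod_{i\le j}|\xi_i|_{\theta,0}.\tag{A.3}$$

For every $\theta\in\Theta$, the left side is at most $e^{C/\varepsilon}\|\eta\|_*\prod_i\|\xi_i\|_*$. The constants depend only on $d$.

*Proof.* It suffices to treat $W_\varepsilon^2$, since the self-transport terms are compositions of it with linear maps. By polarization, we may take $\xi_1=\dots=\xi_j=(\xi,\zeta)$, of local norm less than one.

Set $\mu_a=(\mathbf 1_{B_a}/\sum_b\mathbf 1_{B_b})\,\mu$. Its mass satisfies $m_a\ge c\mu(B_a)$. Choose an admissible decomposition $\xi=\sum_a\xi_a$ with $\|\xi_a\|_*\le Cm_a$. A cutoff shows that

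$$|\xi_a(g)|\le Pm_a\|g\|_{C^s(7U_a)}.\tag{A.4}$$

Define $\hat\mu_b,\hat m_b,\zeta_b$ in the same way.

Let $p_t$ correspond to $(\mu+t\xi,\hat\mu+t\zeta)$. At $t=0$, write

$$\partial_t^j\log p_t=u_j=\alpha_j(y)+\beta_j(z),\qquad\partial_t^jp_t=v_jp.$$

Then $v_0=1$ and $v_j=u_j+q_j$, where $q_j$ is a fixed polynomial in $u_1,\dots,u_{j-1}$ and $q_1=0$. We prove by induction on $j\ge1$ that, after transferring a constant, $\alpha_j$ and $\beta_j$ have $C^s(\mathcal Y')$ norm at most $P$. By (A.2), this implies (A.3). The case $j=0$ follows from the cumulant bounds.

Differentiating (A.1) gives

$$\int u_jp\,d\hat\mu=g_1(y):=-\int q_jp\,d\hat\mu-j\int v_{j-1}p\,d\zeta,\tag{A.5}$$

and similarly $\int u_jp\,d\mu=g_2(z)$. The induction hypothesis, (A.4) and the bound $\sum_b\hat m_bp(y,c_b)\le C$ give $\|g_1\|_{C^s}\le P$. Likewise $\|g_2\|_{C^s}\le P$.

Let $E$ and $E'$ be disjoint unions of copies of the sets $B_a$. Let $\pi$ equal $p\,\mu_a\otimes\hat\mu_b$ on block $(a,b)$. It satisfies the hypotheses of Lemma A.2 with $\sigma_a=\mu_a/m_a$, $\sigma_b'=\hat\mu_b/\hat m_b$ and $\Lambda=C$. The conditional means of $u_j$ under $\pi$ are $g_1$ and $g_2$.

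Consider the perturbed block masses

$$\pi_{ab}(t)=\iint p_t\,d(\mu_a+t\xi_a)\,d(\hat\mu_b+t\zeta_b).$$

Their row and column sums do not depend on $t$, by (A.1) and because each $\xi_a$ and $\zeta_b$ has mass zero. Their $j$-th derivatives at zero are $\iint u_jp\,d\mu_a\,d\hat\mu_b-w_{ab}$, where

$$-w_{ab}=\iint p\,\big[q_j\,d\mu_a\,d\hat\mu_b+jv_{j-1}(d\xi_a\,d\hat\mu_b+d\mu_a\,d\zeta_b)+j(j-1)v_{j-2}\,d\xi_a\,d\zeta_b\big].$$

The last term is absent when $j=1$. Therefore

$$\sum_bw_{ab}=\mu_a(g_1),\qquad\sum_aw_{ab}=\hat\mu_b(g_2),\qquad|w_{ab}|\le P\pi_{ab},$$

where the inequality uses (A.4) and the induction hypothesis. Define $w$ on each block by

$$w\,d\pi=\Big[w_{ab}+\pi_{ab}\big(g_1(y)-\sigma_a(g_1)\big)+\pi_{ab}\big(g_2(z)-\sigma_b'(g_2)\big)\Big]\,d\sigma_a\,d\sigma_b'.$$

Then $|w|\le P$. Summing over $b$, or over $a$, shows that the conditional means of $w$ are also $g_1$ and $g_2$. Lemma A.2 now gives $|u_j|\le P$ almost everywhere.

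Normalize so that $\hat\mu(\beta_j)=0$. Then $|\alpha_j|,|\beta_j|\le P$ almost everywhere. By (A.5), $\alpha_j=g_1-\int\beta_jp\,d\hat\mu$ on all of $\mathcal Y'$, so $\|\alpha_j\|_{C^s}\le P$. The same argument applies to $\beta_j$ and completes the induction.

For the last assertion, repeat the proof with the single set $B_1=\mathcal Y$, using $\mathcal Y'$ in place of $7U_a$. The comparison constants for $p$ become $e^{C/\varepsilon}$, and nothing else changes. $\square$

Call a smooth functional $G$ *$(A,\lambda)$-regular* if, for all $\theta\in\Theta$ and $0\le j\le3$,

$$\big|D^jG(\theta)[\xi_1,\dots,\xi_j]\big|\le A\lambda\prod_{i\le j}|\xi_i|_{\theta,\lambda}.$$

**Lemma A.4.** Let $0<\lambda\le1/2$.

(a) $F_\lambda$ is $(P\lambda^{-2},1)$-regular.

(b) $F_{\lambda/2}-F_\lambda$ is $(P,\lambda)$-regular.

(c) $F-F_\lambda$ is $(\lambda e^{C_0/\varepsilon},1)$-regular, for some $C_0=C_0(d)$.

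*Proof.* Put $\theta^t=(1-t)\theta+t\upsilon$. For $t\in[\lambda/2,\lambda]$ we have $\mu^t(B_a)\ge(\mu(B_a)+\lambda)/(2K)$, and likewise for the second component. Hence $|\xi|_{\theta^t,0}\le2K|\xi|_{\theta,\lambda}$. Part (a) follows from (A.3), Lemma A.1(a) and $|F|\le C$.

Next, $\partial_tF_t(\theta)=DF(\theta^t)[\upsilon-\theta]$. Its $j$-th derivative in $\theta$ is

$$(1-t)^jD^{j+1}F(\theta^t)[\xi_1,\dots,\xi_j,\upsilon-\theta]-j(1-t)^{j-1}D^jF(\theta^t)[\xi_1,\dots,\xi_j].$$

For (b), apply (A.3) and Lemma A.1(a), and integrate over $[\lambda/2,\lambda]$. For (c), use the exponential bound of Lemma A.3 and integrate over $[0,\lambda]$. $\square$

The sharp factor $1/\varepsilon$ comes from a separate estimate.

**Lemma A.5.** If $\theta^\pm\in\Theta$ and $W_\infty(\theta^-,\theta^+)\le h$, then for $0\le t\le1$,

$$\Big|F_t(\theta^-)+F_t(\theta^+)-2F_t\Big(\frac{\theta^-+\theta^+}2\Big)\Big|\le\frac{Ch^2}\varepsilon.\tag{A.6}$$

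*Proof.* Mixing with $\upsilon$ preserves the hypothesis and the midpoint. It therefore suffices to treat $W_\varepsilon^2$, and we may assume $h\le C$.

For two probability spaces and a bounded cost $\mathsf c$ on their product, let $\mathcal T(\mathsf c)$ be the entropic transport value. Suppose that $\mathsf c_0=\|Y-Z\|^2$, where $Y$ and $Z$ are $\mathcal Y$-valued variables on the respective spaces. Let $\pi_0$ have density $p(Y,Z)$. The objective at any coupling $\pi$ equals $W_\varepsilon^2(\operatorname{law}Y,\operatorname{law}Z)+\varepsilon\,\mathrm{KL}(\pi\|\pi_0)$. This identifies $\mathcal T(\mathsf c_0)$, and Pinsker's inequality gives

$$-\frac{\|w\|_\infty^2}{2\varepsilon}\le\mathcal T(\mathsf c_0+w)-\mathcal T(\mathsf c_0)-\int w\,d\pi_0\le0.\tag{A.7}$$

Realize $\mu^\pm$ as the laws of $Y\pm Y'$ and $\hat\mu^\pm$ as the laws of $Z\pm Z'$, with $\|Y'\|,\|Z'\|\le h/2$. Add an independent fair sign to each space. The three transport problems in (A.6) have costs

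$$\|Y+\tau Y'-Z-\tau'Z'\|^2=\mathsf c_0+2\langle Y-Z,\ \tau Y'-\tau'Z'\rangle+O(h^2),$$

where $(\tau,\tau')$ is $(-1,-1)$, $(1,1)$, or the pair of random signs. Under $\pi_0$ the signs are independent of the other variables. The linear terms therefore cancel in the second difference, and (A.7) proves the claim. $\square$

## Appendix B. Proof of Theorem 2.1

We first construct the reciprocal estimator, by the method of [16, 17].

**Lemma B.1.** For each $\ell\ge1$ there is a function $R_\ell$ with the following property. If $X,X'$ are independent Poisson variables of mean $a>0$, then $R=R_\ell(X,X')$ satisfies

$$|1-a\,\mathbb ER|\le C\min\Big\{1,\frac1{\ell a}\Big\},\qquad\mathbb ER^2\le\frac{Ce^\ell}{(1+a)^2},\qquad\operatorname{Var}R\le\frac{Ce^\ell}{(1+a)^3}.$$

*Proof.* Let $R^0=1/(X+1)$. Then $a\,\mathbb ER^0=1-e^{-a}$ and $\mathbb E(R^0)^2\le\min\{1,2/a^2\}$. The Poisson Poincaré inequality gives

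$$\operatorname{Var}R^0\le a\,\mathbb E\big[(X+1)^{-2}(X+2)^{-2}\big]\le6/a^3.$$

For $\ell<400$, take $R=R^0$.

Otherwise let $m=\lfloor\ell/200\rfloor$, and let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$. Put

$$q(a)=\frac{1-\mathsf T_m(1-2a/\ell)}{2m^2a/\ell},\qquad\frac{1-q(a)}a=\sum_{i=0}^{m-2}g_ia^i.$$

Here $q(0)=1$, and $0\le q(a)\le\min\{1,\ell/(m^2a)\}$ on $[0,\ell]$. Also $\sum_i|g_i|\ell^i\le\mathsf T_m(3)\le6^m$.

With $(X)_i$ the falling factorial, $\hat g=\sum_ig_i(X)_i$ has mean $(1-q(a))/a$. Since $\mathbb E(X)_i^2\le(a+i)^{2i}$, we have $\mathbb E\hat g^2\le144^me^{2am/\ell}$. Define $R=\hat g$ if $X'\le\ell/2$, and $R=R^0$ otherwise.

For $a\le\ell$,

$$1-a\,\mathbb ER=q(a)\,\mathbb P(X'\le\ell/2)+e^{-a}\,\mathbb P(X'>\ell/2).$$

The second term is at most $\min\{1,2ae^{-a}/\ell\}$, which proves the bias bound. Both moment bounds follow from $\mathbb ER^2\le2e^{\ell/20}$.

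For $a>\ell$, we have $\mathbb P(X'\le\ell/2)\le e^{-a/8}$. Hence $\mathbb E(R-R^0)^2\le4e^{-a/12}$, and the claims follow from those for $R^0$. $\square$

We analyze Algorithm 1 with the batches drawn from an infinite i.i.d. sequence. The six Poisson batches are then independent Poisson processes. They overrun the actual sample with probability at most $e^{-cN}$. Since $|\overline{\mathcal S}_\varepsilon|\le4$, this adds at most $4e^{-cN}$ to the final error.

**Proposition B.2.** Let $n\ge4$, let $G$ be $(A,\lambda)$-regular, and put $\overline G=\int G(\theta_x)\,\nu(dx)$.

(a) We have
$$\mathbb E|\mathsf A(G,\lambda,1)-\overline G|\le PA\big(\lambda^{1-4/n}N^{-2/n}+N^{-1/2}\big).$$

(b) If $\lambda=1$ and $G=F_t$ for some $t$, then for every $\ell\ge1$,
$$\mathbb E|\mathsf A(G,1,\ell)-\overline G|\le C\varepsilon^{-1}(\ell N)^{-2/n}+PA\big(N^{-3/(n+2)}+e^{2\ell}N^{-1/2}\big).$$

*Proof.* In this proof we write $N$ for the comparable number $N_0$. If $\lambda^2N<1$, the error is at most $A\lambda\le AN^{-1/2}$. Assume from now on that $\lambda^2N\ge1$.

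Let $p_J=\nu(J)$, and let $\theta_J$ be the $\nu$-average of $\theta_x$ over $J$. Put $\Delta_J=\theta_{J^-}-\theta_{J^+}$, with $\Delta_J=0$ if a child has zero mass. Cells of zero mass are ignored. Cells of level $j$ have diameter at most $Ch_j$, where $h_j=2^{-j/n}$. By Lemma A.1(a), the derivatives of $G$ are continuous forms for $\|\cdot\|_*$, so they commute with expectations in each argument.

*Step 1: the pilot.* Let $\bar\theta_I$ be the mean of $\tilde\theta_I$ given the pilot inputs, and define

$$\varrho_I=\rho_I+\|\tilde\theta_I-\bar\theta_I\|_*/\lambda.$$

The difference $\tilde\theta_I-\bar\theta_I$ averages $k\ge(\lambda H)^{-2}$ conditionally independent, bounded, centered vectors in a Hilbert space. Hence $\mathbb E\|\tilde\theta_I-\bar\theta_I\|_*^4\le C\lambda^4H^4$. In particular, $\mathbb E\varrho_I^2\le C$ for every $I$.

For $x\in I$, we have $\rho_I\le C(H+d_k(x))$, where $d_k(x)$ is the distance to the $k$-th nearest pilot input. For $t\le\sqrt n$, partition $\mathcal D$ into at most $Ct^{-n}$ sets of diameter at most $t$. Among $N+1$ points, at most $Ckt^{-n}$ lie in sets containing $k$ points or fewer. By exchangeability, an independent $x\sim\nu$ satisfies

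$$\mathbb P(d_k(x)>t)\le Ckt^{-n}/N\le C(H/t)^n.$$

Since $n\ge4$, it follows that $\sum_Ip_I\mathbb P(\varrho_I>t)\le C(H/t)^4$ for all $t>0$. Thus deterministic weights $0\le w_I\le p_I$ of total at most $\tau$ satisfy

$$\sum_Iw_I\,\mathbb E\varrho_I^q\le\int_0^\infty qt^{q-1}\min\{\tau,C(H/t)^4\}\,dt\le CH^q\tau^{1-q/4},\qquad q=1,2,3.\tag{B.1}$$

*Step 2: Taylor expansion.* By (B.1), the inactive cells contribute at most $A\lambda r^{-3}\sum_Ip_I\mathbb E\rho_I^3\le PA\lambda H^3$ to the expected error.

Let $I$ be active. Consider mixtures of the $\theta_x$, with $x$ ranging over $I$ and its pilot neighbors. Any two are within $W_\infty$ distance $\rho_I\le r$, as one sees by using the same $\omega$ and $\hat\omega$ at both inputs.

For $x\in I$ and $0\le t\le1$, the point $\theta=(1-t)\tilde\theta_I+t\theta_x$ is within $\|\cdot\|_*$-distance $\lambda\varrho_I$ of the mixture $(1-t)\bar\theta_I+t\theta_x$. Apply Lemma A.1(b) to $\theta_x-\bar\theta_I$, and Lemma A.1(a) to $\bar\theta_I-\tilde\theta_I$. This gives $|\theta_x-\tilde\theta_I|_{\theta,\lambda}\le P\varrho_I$.

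Hence $G(\theta_x)$ differs from its second-order Taylor polynomial at $\tilde\theta_I$ by at most $PA\lambda\varrho_I^3$. By (B.1), the expected total remainder is at most $PA\lambda H^3$.

Write $|\cdot|$ for $|\cdot|_{\tilde\theta_I,\lambda}$, and put $\Delta_I^0=\theta_I-\tilde\theta_I$. The same argument gives

$$|\Delta_I^0|\le P\varrho_I,\qquad|\Delta_J|\le Ph_j(1+\varrho_I)\quad\text{for }J\subseteq I\text{ of level }j.\tag{B.2}$$

Given the pilot, $T_0$ is unbiased for the integrated affine part of the Taylor polynomials. Its standard deviation is at most $PAN^{-1/2}$. For the quadratic part, repeated bisection and continuity of $x\mapsto\theta_x$ yield

$$\int_IQ_I[\theta_x-\tilde\theta_I,\theta_x-\tilde\theta_I]\,d\nu=p_IQ_I[\Delta_I^0,\Delta_I^0]+\sum_{J\subseteq I}\frac{p_{J^-}p_{J^+}}{p_J}\,Q_I[\Delta_J,\Delta_J].\tag{B.3}$$

We call the first term the root term and the others the detail terms.

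*Step 3: variance.* Condition on the pilot. Fix $J$ with $a_\pm=Np_{J^\pm}>0$, and put

$$v=(1+a_-)(1+a_+)(1+a_-+a_+),\qquad a=\min\{a_-,a_+\}.$$

Then $\mathbb EV_J=a_-a_+\Delta_J$. Let $n_\pm$ be the counts of $J^\pm$ in batch 1. Conditioning on them gives

$$\mathbb E\|V_J-\mathbb EV_J\|_*^2\le C\big(\mathbb E[n_-n_+^2+n_+n_-^2]+\operatorname{Var}(n_-n_+)\big)\le Cv.$$

Let $\sigma=P/\lambda$ be the constant in Lemma A.1(a), so that $|\xi|\le\sigma\|\xi\|_*$. By bilinearity and independence,

$$\operatorname{Var}Q_I[V_J,V_J']\le C(A\lambda)^2\big(\sigma^2v\,a_-^2a_+^2|\Delta_J|^2+\sigma^4v^2\big).$$

The three factors of $\mathsf R=R_JR'_{J^-}R'_{J^+}$ are independent of each other and of $V_J,V_J'$. Lemma B.1 gives

$$\mathbb E\mathsf R^2\le Ce^{3\ell}v^{-2},\qquad\operatorname{Var}\mathsf R\le Ce^{3\ell}v^{-2}(1+a)^{-1}.$$

For independent $X$ and $Y$, $\operatorname{Var}(XY)=\mathbb EX^2\operatorname{Var}Y+(\mathbb EY)^2\operatorname{Var}X$. Using $a_-^2a_+^2/v\le a\le Np_J$ and $|\Delta_J|\le C\sigma$, we obtain

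$$\operatorname{Var}\big(N^{-1}\mathsf R\,Q_I[V_J,V_J']\big)\le PA^2e^{3\ell}\Big(\frac{p_J|\Delta_J|^2}N+\frac1{\lambda^2N^2}\Big).\tag{B.4}$$

For a root term, $\mathbb E\Xi_I=Np_I\Delta_I^0$ and $\mathbb E\|\Xi_I-\mathbb E\Xi_I\|_*^2\le CNp_I$. The same computation, with the single factor $R_I$, gives (B.4) with $p_I$ and $\Delta_I^0$.

The root terms are conditionally independent, and so are the detail terms of any one level, because they use disjoint cells. Add variances within each level and standard deviations across levels. By (B.2), the expected absolute fluctuation of the quadratic part is at most

$$PAe^{3\ell/2}\Big(N^{-1/2}+\sum_{j\le j_1}\Big(\frac{h_j}{\sqrt N}+\frac{2^{j/2}}{\lambda N}\Big)\Big)\le PAe^{2\ell}N^{-1/2}.$$

*Step 4: bias.* By Lemma B.1, the conditional bias of a root term is at most $C\min\{p_I,1/N\}\,|Q_I[\Delta_I^0,\Delta_I^0]|$. These weights have total at most $2^{j_0}/N\le2H^2$. By (B.2) and (B.1) with $q=2$, the expected total root bias is at most $PA\lambda H^3$.

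For $J$ of level $j$, put $w_J=\min\{p_J,1/(\ell N)\}$ if $j<j_1$, and $w_J=p_J$ otherwise. When $j<j_1$, Lemma B.1 shows that the corresponding term of (B.3) is estimated with relative bias at most $C\min\{1,1/(\ell a)\}$. Its coefficient $p_{J^-}p_{J^+}/p_J$ is at most $a/N$. When $j\ge j_1$, the term is omitted. So the total detail bias is at most $C\mathcal B$, where

$$\mathcal B=\sum_{I\text{ active}}\sum_{J\subseteq I}w_J\,\big|Q_I[\Delta_J,\Delta_J]\big|.$$

We have shown that

$$\mathbb E|\mathsf A(G,\lambda,\ell)-\overline G|\le PA\big(\lambda H^3+e^{2\ell}N^{-1/2}\big)+C\,\mathbb E\mathcal B.\tag{B.5}$$

The weights $w_J$ of level $j$ have total at most $\tau_j=\min\{1,2^{j-j_1+1}\}$. Since $2/n<3/4$,

$$\sum_jh_j^2\tau_j\le\sum_jh_j^2\tau_j^{3/4}\le C(\ell\lambda^2N)^{-2/n}.\tag{B.6}$$

Regularity, (B.2) and (B.6) give $\mathbb E\mathcal B\le PA\lambda(\lambda^2N)^{-2/n}$. Also $H^3\le(\lambda^2N)^{-2/n}$ because $n\ge4$. This proves (a).

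For (b), let $\theta=(\theta_{J^-}+\theta_{J^+})/2$. Lemma A.5 and Taylor's formula give

$$\big|D^2G(\theta)[\Delta_J,\Delta_J]\big|\le Ch_j^2/\varepsilon+PA\|\Delta_J\|_*^3.$$

Moreover, $\|\Delta_J\|_*\le C\min\{h_j,\rho_I\}$ and $\|\theta-\tilde\theta_I\|_*\le C\varrho_I$. The bound on $D^3G$ therefore yields

$$\big|Q_I[\Delta_J,\Delta_J]\big|\le h_j^2\,(C/\varepsilon+PA\varrho_I).$$

By (B.1) with $q=1$ and (B.6), $\mathbb E\mathcal B\le(C/\varepsilon+PAH)(\ell N)^{-2/n}$. Since $(\ell N)^{-2/n}\le H^2$, (B.5) proves (b). $\square$

*Proof of Theorem 2.1.* Apply Proposition B.2 to the $i_*+2\le C/\varepsilon$ pieces of (2.1), using Lemma A.4. By the choice of $i_*$, the last piece is $(\lambda_0,1)$-regular.

If $n=4$, part (a) bounds the error of every piece by $PN^{-1/2}$. This also covers $n<4$, after extending the fields to be constant in the added coordinates.

Let $n\ge5$. By part (a), the error of each piece other than the first is at most

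$$P\big(\lambda_0^{1-4/n}N^{-2/n}+N^{-1/2}\big)\le PN^{-2.01/n},$$

because $\gamma(1-4/n)\ge0.01/n$. The first piece is $(PN^{2\gamma},1)$-regular. By part (b), its error is at most

$$C\varepsilon^{-1}(N\log N)^{-2/n}+P\big(N^{2\gamma-3/(n+2)}+N^{4\gamma-1/2}\big).$$

For $n\ge5$ we have $3/(n+2)\ge15/(7n)$ and $1/2\ge5/(2n)$. Both of the last two powers are thus at most $N^{-2.01/n}$. This proves (2.3).

Finally, [4, Theorem 1] gives $0\le W_\varepsilon^2-W_2^2\le C\varepsilon\log(4/\varepsilon)$ for all pairs of laws on the unit ball. Applying this to the three terms of $S_\varepsilon$ gives $|\overline{\mathcal S}_\varepsilon-\overline{\mathcal W}_2|\le C\varepsilon\log(4/\varepsilon)$. $\square$

## Appendix C. Proof of Theorem 2.2

*The parametric term.* Take $f(x)=\min\{L,1\}\langle x,e_1\rangle e_1$ and $\hat f=0$. Let $\nu$ be supported on $\{0,e_1\}$, with mass $\frac12\pm cN^{-1/2}$ at $e_1$. The two sample laws are within total variation distance $1/2$, and the targets differ by a multiple of $N^{-1/2}$. Hence $\mathcal R_N(\varepsilon)\ge cN^{-1/2}$.

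*Two priors.* Let $m=\lceil3\log N\rceil$ and $\mathcal U=\{0,1,4,\dots,m^2\}\cup\{2,3\}$. For $u\in\mathcal U$, define

$$\beta_u=\frac{\prod_{v\in\mathcal U}(1+v)}{\prod_{v\in\mathcal U\setminus\{u\}}(v-u)}.$$

These are multiples of divided-difference weights, so $\sum_u\beta_uu^j=0$ for $0\le j\le m$. Partial fractions give $\sum_u\beta_u/(1+u)=1$.

We have $\prod_{j=0}^m(1+j^2)\le4(m!)^2$. For $0\le i\le m$,

$$\prod_{0\le j\le m,\ j\ne i}|j^2-i^2|\ge\tfrac12(m-i)!\,(m+i)!\ge\tfrac12(m!)^2.$$

Thus $|\beta_{i^2}|\le96/(|i^2-2|\,|i^2-3|)$. The moment identities for $j=0,1$ then bound $\beta_2$ and $\beta_3$. It follows that $\sum_u(1+u)|\beta_u|$ is bounded by an absolute constant.

Normalizing the positive and negative parts of $\beta$ gives probability measures $\sigma_\pm$ on $[0,m^2]$. They have the same moments up to order $m$, and with absolute constants,

$$\int u\,d\sigma_\pm\le C,\qquad\int\frac{d(\sigma_+-\sigma_-)}{1+u}\ge c.\tag{C.1}$$

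*The models.* Choose $M=24Nm$ points $z_j\in\mathcal D$ separated by $cM^{-1/n}$. Let $h=c_0(N\log N)^{-1/n}$, where $c_0$ is small. Draw $u_1,\dots,u_M$ independently from $\sigma_+$, or independently from $\sigma_-$. Give $z_j$ a $\nu$-mass proportional to $1+u_j$, and put $t_j=1/(1+u_j)$. With $\omega$ uniform on $[0,1]$, define

$$f(x,\omega)=e_1\max_j\ \mathbf 1\{\omega\le t_j\}\,\big(h-L\|x-z_j\|\big)_+.$$

Let $\hat f=\pm e_1$ be an independent fair sign. Assumption 2.1 holds. For small $c_0$, the pair of laws at $z_j$ is that of Example 3 with $t=t_j$. By (3.2),

$$\overline{\mathcal S}_\varepsilon=s_0+\frac{\kappa M^{-1}\sum_j(1+u_j)^{-1}-2h^2/\varepsilon}{M^{-1}\sum_j(1+u_j)}+O(h^4/\varepsilon^3).$$

Since $h\le c_0\varepsilon$, the remainder is $O(c_0^2\kappa)$. Both averages have variance $O(m^2/M)=o(1)$, and the denominator has the same bounded mean under both priors. By (C.1), for small $c_0$ there are two intervals, at distance at least $c\kappa$, that contain $\overline{\mathcal S}_\varepsilon$ with probability $1-o(1)$ under the respective priors. This is uniform over the stated range of $\varepsilon$.

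*Indistinguishability.* Given the $u_j$, draw a Poisson number of samples with mean $(2N/M)\sum_j(1+u_j)\ge2N$. At least $N$ samples are drawn with probability $1-o(1)$.

The counts of $(x,y)=(z_j,he_1)$ are Poisson$(2N/M)$ under both priors. They carry no information, and neither do the $\hat y_i$ or the order of the samples. The counts of $(z_j,0)$ are independent Poisson variables with means $2Nu_j/M\le m/12$.

Expand the Poisson probabilities in powers of the mean. All terms of degree at most $m$ cancel between the two priors. The total variation distance for one count is therefore at most

$$\sum_{j>m}\frac{(m/6)^j}{j!}\le\sum_{j>m}(e/6)^j\le2^{-m}.$$

The distance between the two full experiments is at most $M2^{-m}=o(1)$.

Suppose that an estimator had worst-case error at most $c'\kappa$, with $c'$ sufficiently small. Apply it to the first $N$ samples and choose the nearer of the two intervals. By Markov's inequality, this test would have error probabilities summing to less than $1/2$ for large $N$, contradicting the total variation bound. Hence

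$$\mathcal R_N(\varepsilon)\ge c'\kappa\ge c\,\varepsilon^{-1}(N\log N)^{-2/n}.$$

Together with the parametric term, this proves the theorem. $\square$
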